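# Hierarchical Community Decomposition Is Hard to Approximate Beyond Its Worst-Case Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A (λ, δ)-hierarchical community decomposition (HCD), defined by Kennedy, Morgenstern, Wilfong and Zhang, is a tree of nested vertex sets that passes two connectivity tests. Smaller parameters make the tests stricter. We ask how good an HCD can be found efficiently when a very good one exists.

Let Φ(λ, δ) = μ log₂(1 + M/μ), where μ and M are the smaller and the larger parameter. Every connected n-vertex graph has a (λ, δ)-HCD whenever λ ≥ 3 and Φ(λ, δ) ≥ 12 log₂ n. Our main result is that beating this bound by more than a constant factor is NP-hard, even on graphs with constant parameters. There is a constant c > 0 such that, for every fixed λ₀ > 3, it is NP-hard to distinguish graphs with a (λ₀, 1)-HCD from graphs with no HCD satisfying Φ(λ, δ) ≤ c log₂ n. This holds for simple unweighted graphs. The gap is logarithmic when both parameters are relaxed equally, and polynomial when one is held constant.

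We also show that a stronger promise removes the hardness. If a graph has a binary decomposition with λ = 2 − ε, then an (O(ε⁻²), O(ε⁻³))-HCD can be found in polynomial time.

## 1. INTRODUCTION

A network with communities at several scales is naturally summarized by a tree of nested vertex sets, called clusters. Kennedy, Morgenstern, Wilfong and Zhang [11] drew two tests for such a tree from Räcke's work on oblivious routing [13]. The first, with parameter λ, asks that every small piece of a cluster be well attached to the rest of it. The second, with parameter δ, asks that no group of siblings form a community which the tree has skipped.

Kennedy et al. study logarithmic guarantees through an exponential-time algorithm. They then run a spectral heuristic with small constants, such as (λ, δ) = (3, 1) or (5, 2). Constants are what one wants in practice, because every connected graph has a decomposition with logarithmic parameters. This raises a question: *if a network has a decomposition with constant parameters, how far below the worst-case bound can an efficient algorithm get?*

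For any promised λ above 3, we show that it can gain at most a constant factor, unless P = NP. To treat all trade-offs between the parameters together, we measure a pair by

$$\Phi(\lambda,\delta)=\mu\log(1+M/\mu),\qquad \mu=\min\{\lambda,\delta\},\quad M=\max\{\lambda,\delta\}.$$

All logarithms have base 2. For large n, our results include the following cases.

| Regime | NP-hard to attain, even when a (4, 1)-HCD exists | Exists in every connected graph |
|---|---|---|
| λ = δ | $\lambda=c\log n$ | $\lambda=12\log n$ |
| δ ≥ 1 fixed | $\lambda=\delta(n^{c/\delta}-1)$ | $\lambda=\delta n^{12/\delta}$ |
| λ ≥ 4 fixed | $\delta=\lambda(n^{c/\lambda}-1)$ | $\delta=\lambda n^{12/\lambda}$ |

The reduction does not use probabilistically checkable proofs. We build long subgraphs in which no cluster can start, but which a cluster started elsewhere can absorb one vertex at a time. While doing so, that cluster must keep most of its vertices in the subgraph, so it cannot work on two subgraphs at once. Cluster size then behaves like time, and finding a decomposition becomes a scheduling problem.

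### 1.1 Contribution and Organization

- Section 2 recalls the definition and proves the worst-case existence bound against which our hardness result is tight. It also explains why we cannot quote the (O(log n), O(1)) bound of [11], which fails for the definition given there.
- Section 3 proves the main result, Theorem 5. One reduction excludes all pairs with Φ(λ, δ) ≤ c log n simultaneously.
- Section 4 gives a polynomial-time algorithm with constant parameters for graphs that have a binary decomposition with a fixed λ < 2. Under the promise of a binary decomposition, the problem therefore changes from easy to hard between λ = 2 and λ = 3.

### 1.2 Related Work

**Decomposition Trees.** Räcke's construction [13] led to polynomial-time routing trees [9] and to expander hierarchies [6]. Hajiaghayi [7] recently showed that the worst-case quality of a single tree approximating all cuts is Θ(log n). These works give guarantees valid for all graphs. We know of no earlier hardness of approximation for the best HCD parameters of a given graph.

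**Hardness of Finding Communities.** Minimizing conductance is NP-hard [16], which is the difficulty cited in [11]. It does not give a gap for HCDs. Inapproximability is known for modularity [4] and, under the Exponential Time Hypothesis, for detecting a single community [15]. For Dasgupta's hierarchical clustering cost, Charikar and Chatziafratis [3] give an $O(\sqrt{\log n})$-approximation. They, and also Roy and Pokutta [14], exclude constant factors under the Small Set Expansion hypothesis.

**Techniques.** Moshkovitz and Shapira [12] use subgraphs of the hypercube to obtain graphs with no well-expanding subgraph. Lemma 7 follows that idea and adds an elementary form of the small-set expansion of the noisy cube, a phenomenon going back to [10]. The scheduling problem behind our reduction, with fixed intervals and restricted machines, is that of Arkin and Silverberg [1]. Section 4 uses the cut clustering of Flake, Tarjan and Tsioutsiouliklis [5]; see also [8]. The sets it computes and their nesting are theirs. We add a stopping rule and the analysis under the promise.

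## 2. HIERARCHICAL COMMUNITY DECOMPOSITIONS

### 2.1 (λ, δ)-HCD

Throughout, G = (V, E) is a connected undirected graph with n ≥ 2 vertices and positive edge weights. Write

$$\operatorname{cap}(X,Y)=\sum_{x\in X,\,y\in Y}w_{xy},\qquad \partial X=\operatorname{cap}(X,V\setminus X),\qquad \operatorname{vol}(X)=\sum_{x\in X}\deg(x),$$

where deg is the weighted degree. A *decomposition tree* is a rooted tree of vertex sets, called *clusters*. Its root is V, its leaves are singletons, and the children of each other cluster partition it into at least two nonempty sets.

**DEFINITION 1 ([11]).** *For λ, δ ≥ 1, a decomposition tree is a (λ, δ)-HCD if every cluster S satisfies the following.*

*(A) For every nonempty U ⊂ S with |U| ≤ |S|/2,*
$$\partial U<\lambda\operatorname{cap}(U,S\setminus U).$$

*(B) For every union R = P₁ ∪ … ∪ P_k of children of S with |R| ≤ |S|/2,*
$$\sum_{i}\partial P_i-\partial R\le\delta\operatorname{cap}(R,S\setminus R).$$

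In the language of [11], S is neither λ-detachable nor δ-linkable. The left side of (B) is the sum of cap(P_i, P_j) over ordered pairs i ≠ j. Counting unordered pairs would change only constants below.

**DEFINITION 2.** *A λ-dendrogram is a binary decomposition tree satisfying (A).*

A λ-dendrogram is a (λ, 1)-HCD, since the left side of (B) vanishes. Any HCD remains valid when its parameters increase. The function Φ is nondecreasing in each argument, and Φ(2λ, 2δ) = 2Φ(λ, δ).

**OBSERVATION 3.** *In a (λ, δ)-HCD, every cluster S induces a connected subgraph. If R is a nonempty union of singleton children of S with |R| ≤ |S|/2, then*
$$\operatorname{vol}(R)<(\lambda+\delta)\operatorname{cap}(R,S\setminus R).$$

PROOF. A smallest component of a disconnected cluster would violate (A). The inequality is the sum of (A) and (B). □

### 2.2 The Worst-Case Bound

The next proof is the split-and-merge argument of [13, 11], with a potential that depends on cluster sizes. It is not a polynomial-time algorithm.

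**PROPOSITION 4.** *If λ ≥ 3, δ ≥ 1 and Φ(λ, δ) ≥ 12 log n, then G has a (λ, δ)-HCD.*

PROOF. Put γ = log(1 + 8/μ) < 12/μ. The hypothesis gives $M>\mu n^\gamma/2$. Let $\psi(s)=A+s^\gamma$, where A = 0 if λ ≤ δ and $A=n^\gamma$ otherwise.

Starting from V, partition each non-singleton cluster S into parts of size at most |S|/2, minimizing $\sum_P\psi(|P|)\,\partial P$. We claim that every cluster P and every U ⊂ P with 1 ≤ s = |U| ≤ |P|/2 satisfy

$$\partial U\le\Lambda(s)\operatorname{cap}(U,P\setminus U),\qquad \Lambda(s)=\frac{2\psi(2s)}{\psi(2s)-\psi(s)}=\frac{\mu\,\psi(2s)}{4s^\gamma}.\tag{1}$$

This is clear for P = V. For any other P, splitting off U does not lower the potential, so

$$\psi(|P|)\,\partial P\le\psi(s)\,\partial U+\psi(|P|)\bigl(\partial P-\partial U+2\operatorname{cap}(U,P\setminus U)\bigr).$$

Together with ψ(|P|) ≥ ψ(2s), this gives (1).

Now let R = ⋃P_i be as in (B), with s = |R|. Merging these parts does not lower the potential either, so $\psi(1)\sum_i\partial P_i\le\psi(s)\,\partial R$. Applying (1) to S gives

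$$\sum_i\partial P_i-\partial R\le\frac{s^\gamma}{\psi(1)}\,\partial R\le\frac{\mu\,\psi(n)}{4\psi(1)}\operatorname{cap}(R,S\setminus R).\tag{2}$$

If λ ≤ δ, then Λ(s) = λ/4 + 2 < λ, and the coefficient in (2) is $\mu n^\gamma/4<\delta$. Otherwise $\Lambda(s)\le\mu n^\gamma/2<\lambda$, and that coefficient is at most δ/2. □

*Remark.* Theorem 5 of [11] asserts that a (4 log n, 2)-HCD always exists. The last step of its proof uses δ-linkedness to bound ∂R, whereas the definition bounds only cap(R, S∖R). The assertion is in fact false: the graphs of Lemma 7 below, with δ = 2 and λ large, are counterexamples.

One can repair it by replacing cap(R, S∖R) with ∂R in (B). The first inequality in (2), for λ = δ = 12 log n, then gives parameters (12 log n, 1). Our hardness result is tight for this variant too. A tree satisfying the variant with parameters (λ, δ) is a (λ, λδ)-HCD, and Φ(λ, λδ) = λ log(1 + δ). So for constant δ it is NP-hard to attain λ = o(log n).

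## 3. HARDNESS OF APPROXIMATION

**THEOREM 5.** *There is an absolute constant c > 0 such that the following holds for every fixed λ₀ > 3. Given a connected n-vertex graph with integer weights at most n, it is NP-hard to distinguish these cases.*

- *Yes: the graph has a λ₀-dendrogram.*
- *No: the graph has no (λ, δ)-HCD with Φ(λ, δ) ≤ c log n.*

*The same holds for simple unweighted graphs, with a (λ₀, 1)-HCD in the Yes case. In either setting, unless P = NP, no polynomial-time algorithm finds an HCD with Φ(λ, δ) ≤ c log n on every Yes instance.*

We reduce from satisfiability of CNF formulas in which every clause has exactly three literals, and every variable occurs exactly twice positively and twice negatively. This problem is NP-complete [2].

Let F be such a formula with m clauses, and let $N=2^q$ be the least power of two with N ≥ m. By taking disjoint copies of F, we may assume that N exceeds any fixed constant. The theorem rests on the following lemma.

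**LEMMA 6.** *In polynomial time one can build a connected graph G with $N^{14}\le n\le N^{44}$, whose weights are multiples of $N^{-2}$ and at most $N^{12}$, such that:*

*(i) if F is satisfiable, then G has a λ-dendrogram for every λ > 3 + 5/N;*

*(ii) from any (λ, δ)-HCD of G with Φ(λ, δ) ≤ q/192, a satisfying assignment of F can be computed in polynomial time.*

PROOF OF THEOREM 5. Multiply all weights by N², which does not affect Definition 1. Since log n ≤ 44q, the weighted statements follow. For the statement about finding an HCD, run the algorithm, apply the procedure in (ii), and test the resulting assignment.

For unweighted graphs, let ω be the total edge weight and put K = Nω + 1. Form G′ by replacing each vertex with a K-clique, and each edge of weight w with w distinct edges between the two cliques.

Suppose G has a λ₀-dendrogram. Replace each vertex by its clique, and give each clique singleton children. If a set U ⊂ S splits a clique, then cap(U, S∖U) ≥ K − 1 ≥ ω, so ∂U ≤ 2 cap(U, S∖U). Every other instance of (A) is inherited from G. In a clique, (B) holds with δ = 1 because s(s − 1) ≤ s(K − s) for s ≤ K/2. Thus G′ has a (λ₀, 1)-HCD.

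Conversely, take an HCD of G′ with Φ ≤ q/192. Then $\lambda\le\Phi\,2^{\Phi}\le N$. Suppose a cluster S meets two cliques and is not a union of cliques. Let U be its smallest nonempty intersection with a clique. Then |U| ≤ |S|/2 and |U| < K, so

$$\partial U\ge K-1\ge\lambda\omega\ge\lambda\operatorname{cap}(U,S\setminus U).$$

This contradicts (A). Hence the clusters that are unions of cliques, together with the individual cliques, define a decomposition tree of G. It inherits (A). It also inherits (B), because grouping children together only lowers the left side. So Lemma 6(ii) applies. Since G′ has $N^{O(1)}$ vertices, the theorem follows. □

The rest of this section proves Lemma 6.

### 3.1 Subgraphs in Which No Cluster Can Start

**LEMMA 7.** *Let λ, δ ≥ 1 be powers of two. There are an integer d with 4 ≤ d ≤ 96Φ(λ, δ) and $\lambda+\delta\le2^d$, and a probability distribution p on the odd-weight vectors of $\mathbb Z_2^d$, with these properties.*

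*(a) The values of p are multiples of $2^{-d}$, and its support generates $\mathbb Z_2^d$.*

*(b) Suppose J ⊆ V and $\pi:J\to\mathbb Z_2^d$ satisfy*
$$\operatorname{cap}(\{u\},\pi^{-1}(x))\le p(\pi(u)+x)\deg(u)\quad\text{for all }u\in J,\ x\in\mathbb Z_2^d.\tag{3}$$
*Then no (λ, δ)-HCD of G has a non-singleton cluster contained in J.*

In particular, the Cayley graph of $\mathbb Z_2^d$ with weights p has no (λ, δ)-HCD.

PROOF. If J contains a non-singleton cluster, it contains one, S, all of whose children are singletons. By Observation 3, S spans an edge. By (3), π is not constant on S. We choose p so that this leads to a contradiction.

*Case 1: $\delta=2^r\lambda$ with r ≥ 0.* Divide d = 2λ(r + 2) coordinates into groups 0, …, r. Group 0 has 4λ coordinates and each other group has 2λ. Give each unit vector of group j probability $2^j/(4\delta)$. These probabilities sum to 1. We have d ≤ 6Φ and $4\delta\le2^d$, so the numerical claims and (a) hold.

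Choose a coordinate that is not constant on π(S), from the lowest possible group j. Let U be the smaller of the two sets into which it divides S. By (3),

$$\operatorname{cap}(U,S\setminus U)\le\frac{2^j}{4\delta}\operatorname{vol}(U).$$

For j = 0 this contradicts Observation 3. For j ≥ 1, the coordinates of group j − 1 are constant on π(S), and their unit vectors have total probability at least $\lambda2^j/(4\delta)$. By (3), at least this fraction of each degree leaves S. Hence ∂U ≥ λ cap(U, S∖U), contradicting (A).

*Case 2: $\lambda=2^t\delta$ with t ≥ 1.* Put k = 2t + 1 and d = 32δk ≤ 96Φ. Give each vector of Hamming weight k a mass of 1 or 2, so that the total is the least power of two that is at least $\binom dk$. Normalize to obtain p. Then $p\le2/\binom dk$ everywhere. The support generates $\mathbb Z_2^d$ because k is odd and less than d. Again the numerical claims and (a) hold.

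For each coordinate i, fix a majority value of $\pi(u)_i$ over u ∈ S. Let U_i be the set of vertices of S with the other value. Let h(u) be the number of sets U_i containing u, and let e > 0 be the total weight of the edges inside S. Each such edge crosses exactly k of the cuts (U_i, S∖U_i).

Condition (B) gives cap(U_i, S) ≤ 2δ cap(U_i, S∖U_i). Summing this over i, and doing the same with Observation 3, yields

$$\sum_{\{u,v\}\subseteq S}w_{uv}\bigl(h(u)+h(v)\bigr)\le2\delta ke,\qquad\sum_{u\in S}\deg(u)h(u)\le2\lambda ke.\tag{4}$$

By the first inequality, the edges with h(u) + h(v) ≤ 4δk = d/8 have total weight at least e/2. Charge each of them to an endpoint u with h(u) ≥ h(v). At least t + 1 of the k coordinates changed by such an edge are among the h(u) minority coordinates of u. For h(u) ≤ d/8, a uniformly random k-set of coordinates has this property with probability at most

$$\binom{2t+1}{t+1}\Bigl(\frac{h(u)}d\Bigr)^{t+1}\le4^t\,8^{-t}\,\frac{h(u)}d=\frac\delta\lambda\cdot\frac{h(u)}d.$$

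Under p the probability is at most twice this. By (3) and (4),

$$\frac e2\le\frac{2\delta}{\lambda d}\sum_{u\in S}\deg(u)h(u)\le\frac{4\delta ke}{d}=\frac e8,$$

a contradiction. □

### 3.2 The Construction

The graph has one *block* for each pair (λ, δ) of powers of two with Φ(λ, δ) ≤ q/96. Lemma 7 gives d ≤ q and λ + δ ≤ N for each pair, so there are at most q² ≤ N blocks. We describe one block, using its d and p. Put $f=2^{d-1}$, so that 8 ≤ f ≤ N/2.

**Layers and links.** A *layer* is an independent set of f vertices, identified with either the even-weight or the odd-weight vectors of $\mathbb Z_2^d$. A *node* is a layer or a single vertex. A *link of width a* joins two nodes as follows.

- Two layers of opposite parity are joined by edges of weight a·p(x + y)/f between their vertices x and y.
- A vertex and a layer are joined by f edges of weight a/f.
- Two vertices are joined by an edge of weight a.

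Every link is a connected graph of total weight a, spread evenly over the vertices of each end. Each of its edges has weight at least a/N².

**Seeds.** Each literal occurrence in F gets a vertex, its *seed*. The seed is one end of its own path on $N^{16}$ vertices with links of width 2. We call this path its *tail*.

**Jobs.** A *job* is attached to two or three seeds, and has parameters b and $W=2^T$. It has one *arm* for each of its seeds. An arm is a path of layers, divided into *stages* 0, …, T, where stage t has $b4^t$ layers.

The seed is linked to the first layer of its arm with width 1. Each layer of stage t is linked to the following layer with width $2^t$. The last layers of all arms are followed by one common layer, the *junction*. We count the junction in stage T of the job, but not in any arm. The arms have equal length, so parities can alternate along all links. A job J is identified with the set of vertices in its layers.

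Suppose a variable has positive occurrences x₁, x₂ and negative occurrences y₁, y₂. The jobs are the following.

| Type | Seeds | b | W |
|---|---|---|---|
| early | {x₁, y₁} and {x₂, y₂}, for each variable | $N^{16}$ | $N^5$ |
| late | {x₁, y₂} and {x₂, y₁}, for each variable | $N^{28}$ | $N^5$ |
| long | the three occurrences in a clause, for each clause | $N^{16}$ | $N^{12}$ |

Early and late jobs are called *short*. Every seed is attached to one job of each type. In any job,

$$\text{stages }0,\dots,t\text{ contain at most }4fb4^t\le2Nb4^t\text{ vertices.}\tag{5}$$

Each job satisfies (3), where π sends a vertex to its vector.

**The hub.** One further vertex g is linked with width 3 to the junction of every long job in every block. These links have total width at most 3N². If the blocks have n₀ vertices in all, then g is one end of a tail on 2n₀ vertices with links of width N⁴.

A block has 3m seeds and 4m jobs, and each job has at most $2N^{41}$ vertices. The bounds on size and weights in Lemma 6 follow.

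### 3.3 From an Assignment to a Dendrogram

Put β = 2 + 5/N. Call a set S *good* if

$$\operatorname{cap}(U,V\setminus S)\le\beta\operatorname{cap}(U,S\setminus U)\quad\text{for all }U\subset S\text{ with }|U|\le|S|/2.$$

Since G is connected, a good set satisfies (A) for every λ > 3 + 5/N. We first give a test for goodness in terms of nodes and links.

Let X be a union of nodes that contains a whole tail, and let τ be a tree of links spanning these nodes. We consider S = X, and also S = X ∪ Y where Y is a subset of one more layer y. In the second case we require that y have exactly one link to X, of width a, and that its other links have total width a′ ≤ βa.

The *load* of a node of X is the total width of its links leaving X, except that the link to y counts as max{a, a′}. A node o of X is a *sink* if, for every link of τ, the total load on the side away from o is at most β times the width of that link.

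**LEMMA 8.** *If the total load is at most $3N^{12}$ and the sinks contain at least two thirds of the vertices of X, then S is good.*

PROOF. Fix U ⊂ S with |U| ≤ |S|/2. For a node x of X let u(x) = |U ∩ x|/|x|, and put $L=\sum_x\operatorname{load}(x)\,u(x)$. We first show that

$$\operatorname{cap}(U,V\setminus S)\le L+\beta\operatorname{cap}(U\cap Y,X\setminus U).\tag{6}$$

Only the links at y need attention. Let x be the neighbor of y in X, and put σ = cap(U ∩ x, U ∩ Y) and σ′ = cap(x∖U, U ∩ Y). The edges from U ∩ Y that leave S weigh (a′/a)(σ + σ′). The edges from U ∩ x to y∖Y weigh at most a·u(x) − σ. Since 0 ≤ σ ≤ a·u(x), the sum is at most max{a, a′}·u(x) + βσ′. This proves (6).

It remains to show that L ≤ β cap(U ∩ X, X∖U).

Suppose first that some sink o has u(o) = 0. A link xx′ of τ with width α contributes at least α|u(x) − u(x′)| to cap(U ∩ X, X∖U). Bound each u(x) by the sum of these differences along the path from x to o. The definition of a sink then gives the desired inequality.

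Suppose instead that every sink meets U. The sinks contain at least

$$\tfrac23|X|-\tfrac12(|X|+f)\ge\tfrac18|X|\ge\tfrac18N^{16}$$

vertices outside U, so U splits at least $N^{15}/8$ layers of X. Root τ at a tail vertex. The link from a split layer to its parent is connected, so it contains a cut edge, of weight at least $N^{-2}$. Hence $\operatorname{cap}(U\cap X,X\setminus U)\ge N^{13}/8\ge L$. □

PROOF OF LEMMA 6(i). Fix a satisfying assignment. In every block, give each long job to the seed of a true literal in its clause. A short job joins complementary literals, so one of its seeds has received no long job. Give it to such a seed. We build the dendrogram from the leaves in four steps.

*Step 1: tails.* Grow each tail one vertex at a time from its free end. Only the newest vertex has edges leaving the cluster. Their weight is at most twice the width of the tail, so these clusters are good.

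*Step 2: jobs.* The cluster of each seed absorbs the jobs given to it, an early job before a late one. It takes one vertex at a time and finishes each layer before starting the next. It moves along its own arm, through the junction, and then down the other arms one after another. It takes no other seed.

When a job begins, the cluster is a tail, possibly together with an early job. By (5) it has at most fb/3 vertices. Apart from the link into the new job, it has exactly two outgoing links, both of width 1. We check Lemma 8 according to the position of the current layer y. In every case a′ ≤ βa, and the total load is at most 2W + 5.

- *Stage 0 of the seed's own arm.* The total load is 3. Each link outside the tail has load at most 2 on either side, and the tail has width 2. So every node is a sink.

- *Stage t ≥ 1 of that arm.* The link to y contributes load $2^t$. Let o be any layer of stage t − 1. The links between o and y have width at least $2^{t-1}$. Every other link has load at most 2 on the side away from o. So o is a sink. This stage has $fb4^{t-1}$ vertices, and at most a third as many precede it. The absorbed layers of stage t are sinks for the same reason.

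- *The junction or another arm.* Every absorbed layer of stage T is a sink. Indeed, links within stage T have width W, and 2W + 5 ≤ βW. Any remaining link in another arm has load at most its own width on its far side, because widths do not increase away from the junction. All other links have load at most 2 on their far side. Stage T holds at least three quarters of the absorbed vertices in each arm, even when the initial cluster is counted with the first arm.

*Step 3: clauses.* The cluster containing a long job absorbs the clusters of the other two seeds of that job, one after the other. Each of those is spanned by a tree of links and has three outgoing links of width 1, one of which enters the long job. Join the trees along these links.

The load at or beyond the seed end of each arm is at most 2, and the hub link adds load 3 at the junction. So the layers of stage T of the long job are sinks. By (5), each absorbed seed cluster has at most $fN^{40}/6$ vertices, while stage T of one arm has $fN^{40}$. The sinks therefore hold at least two thirds of the vertices, and Lemma 8 applies.

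*Step 4: the hub.* The tail of g absorbs the clusters from Step 3 one at a time, and we join the trees along the hub links. Seen from any vertex of this tail, a link inside an absorbed cluster has load at most 2 on its far side. A hub link, of width 3, has load at most 6 there. The total load is at most 6N² ≤ N⁴. So all vertices of the tail are sinks. They make up at least two thirds of the cluster, and Lemma 8 applies.

The last cluster is V. Every merge joined two clusters and produced a good set. □

### 3.4 From a Decomposition to an Assignment

Take an HCD with Φ ≤ q/192 and round both parameters up to powers of two. The resulting pair (λ, δ) has a block, and we work in that block. Recall that λ + δ ≤ N.

A cluster S *lives in* a job J if |S ∩ J| > |S|/2. It can live in at most one job. The next lemma says that each job occupies one of its seeds over a range of cluster sizes.

**LEMMA 9.** *Every job J has a seed z(J) and clusters S⁻ ⊆ S⁺ containing z(J) such that*

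$$|S^-|<4bN^9,\qquad bW^2/16\le|S^+|<4NbW^2,$$

*and every cluster S with S⁻ ⊆ S ⊆ S⁺ lives in J. The seed can be found from the tree in polynomial time.*

PROOF OF LEMMA 6(ii). Suppose that z(I) = z(J) for a short job I and a long job J. Lemma 9 gives

$$|S_J^-|<4N^{25}\le\frac{N^{26}}{16}\le|S_I^+|<4N^{39}\le\frac{N^{40}}{16}\le|S_J^+|.$$

These three clusters share a vertex, so $S_J^-\subseteq S_I^+\subseteq S_J^+$. Then $S_I^+$ lives in both I and J, which is impossible.

Thus every short job has a seed that no long job selects. Any two complementary occurrences are the seeds of a short job. So the seeds z(J) of the long jobs select one literal from each clause, with no two complementary. Making these literals true satisfies F. If the parameters of the tree are not given, try every block. □

PROOF OF LEMMA 9. The *body* of J is the union of its stages 4q, …, T. It is connected by links of width at least N⁴, and hence by edges of weight at least N². We use three facts.

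*(F1) A cluster S that does not live in J contains all of the body or none of it.* Otherwise U = S ∩ J has ∂U ≥ N². The links leaving J have total width at most 6, so cap(U, S∖U) ≤ 6. This contradicts (A).

*(F2) A cluster S containing g does not live in J.* This is clear if S contains the whole tail of g. Otherwise let U be the part of that tail in S. Then ∂U ≥ N⁴ and cap(U, S∖U) ≤ 3N². By (A), |U| > |S|/2.

*(F3) If S meets every layer in one stage of an arm, then some non-singleton child of S meets that stage of the arm.* Suppose not. Divide the stage into two equal runs of layers. The part R of S in one of them has |R| ≤ |S|/2, and R is a union of singleton children. It has at least $N^{16}/2$ vertices, each of degree at least 2/N, so $\operatorname{vol}(R)\ge N^{15}$. Only the two end links of the run join R to S∖R, so $\operatorname{cap}(R,S\setminus R)\le2N^{12}$. This contradicts Observation 3.

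Take the smallest cluster that contains g and meets the body. By (F1) and (F2), it contains the whole body. By (F3), it has a non-singleton child S₀ meeting stage T. By minimality, g ∉ S₀.

The *reach* of a cluster meeting J is the highest stage of J that it meets. Let S be a non-singleton cluster that avoids g and has reach t ≥ 1. It is connected, and by Lemma 7 it is not contained in J. Follow a path in S from stage t to the first vertex outside J. That vertex is a seed of J, and the path has met every layer in stage t − 1 of that seed's arm. By (F3), S has a non-singleton child of reach t − 1 or t.

Repeating this step from S₀ gives a descending chain whose reach takes every value from T to 0. Choose S⁺ in the chain with reach T − 1, and S⁻ with reach 4q. As just shown, S⁻ contains a seed of J, which we call z(J). Likewise S⁺ meets every layer in stage T − 2 of an arm, so |S⁺| ≥ bW²/16.

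Every cluster between S⁻ and S⁺ meets the body and misses stage T. By (F1) it lives in J. Its size is therefore less than twice the size of its intersection with J, and (5) gives both upper bounds. All these choices can be made by inspecting the tree. □

This completes the proof of Lemma 6.

## 4. AN EFFICIENT ALGORITHM BELOW λ = 2

In Section 3, the boundary of a cluster grows as it moves along an arm. Below λ = 2, a cluster can absorb a smaller one only if its boundary shrinks. For binary trees, this restriction lets minimum cuts find a good decomposition.

**THEOREM 10.** *Given a rational 0 < ε < 1 and a connected graph with integer weights that has a (2 − ε)-dendrogram, Algorithm 1 finds a (129ε⁻², 1028ε⁻³)-HCD in polynomial time. The dendrogram is not part of the input.*

For r ∈ V and ρ > 0, let C(r, ρ) be the smallest set containing r that minimizes ∂S + ρ|S|. As in [5], it is found by one minimum cut computation, after joining every vertex to a new terminal with weight ρ.

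Removing a nonempty set Z ⊆ C∖{r} from C = C(r, ρ) increases the objective, so

$$\operatorname{cap}(Z,C\setminus Z)>\operatorname{cap}(Z,V\setminus C)+\rho|Z|.\tag{7}$$

This gives two nesting rules for C′ = C(r′, ρ′) with ρ′ ≥ ρ.

- If r′ ∈ C, then C′ ⊆ C. Otherwise (7), applied to C′∖C in C′, shows that adding this set to C lowers its objective.
- If r′ ∉ C and r ∉ C′, then the sets are disjoint. Otherwise (7) shows that C ∩ C′ sends more weight to C∖C′ than to C′∖C, and also the reverse.

The algorithm maintains a partition in which each part is stored as P = C(r_P, ρ_P). Put K = 32/ε². A part is *active* if ∂P ≤ Kρ_P|P|, and *frozen* otherwise.

**Algorithm 1: GROW**

```
Input:  G and ε.
Output: A decomposition tree of G.

1  set ρ = the total edge weight
2  start with the singleton parts {v} = C(v, ρ)
3  while there is more than one part do
4      set ρ = ρ/2
5      compute C(r_P, ρ) for every active part P
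6      make each maximal computed set a part,
           replacing the parts that it contains
7  return the tree of all sets that have been parts
```

By the nesting rules, each computed set is a union of current parts, and any two computed sets are nested or disjoint. So line 6 is well defined. After it, every active part has ρ_P = ρ.

For the analysis, fix a (2 − ε)-dendrogram $\mathcal T$. At each internal cluster, call a largest child *heavy* and the other *light*. Direct each edge from the light child to the heavy child of the smallest cluster containing both its ends. Let φ(S) be the weight directed out of S minus the weight directed into S. Then φ is additive over disjoint sets, φ(V) = 0, and |φ(S)| ≤ ∂S.

**LEMMA 11.** *Every frozen part P satisfies φ(P) ≥ (ε/4)∂P.*

PROOF OF THEOREM 10. The values φ(P) sum to zero, so by Lemma 11 some part is always active. Once ρ < 1/n, every C(r, ρ) equals V. The algorithm therefore stops after polynomially many rounds.

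Consider a cluster S = C(r, ρ) in the round when it first appears. Its children are the previous parts inside it. The child P₀ containing r was active with parameter 2ρ. Optimality of S gives ∂S ≤ ∂P₀ ≤ 2Kρ|S|.

Let U ⊂ S be nonempty with |U| ≤ |S|/2, and put χ = cap(U, S∖U). If r ∉ U, then (7) gives ρ|U| < χ and ∂U < 2χ. If r ∈ U, then (7) applied to S∖U gives ρ|S|/2 < χ, and we also have ∂U ≤ χ + ∂S. In both cases,

$$\rho|U|<\chi,\qquad\partial U<(4K+1)\chi.\tag{8}$$

This proves (A).

Every child P satisfies (ε/4)∂P ≤ φ(P) + 4Kρ|P|. For frozen children this follows from Lemma 11. For active children it follows from |φ(P)| ≤ ∂P ≤ 2Kρ|P|. Summing over a union R = ⋃P_i as in (B), and using (8), we obtain

$$\sum_i\partial P_i\le\frac4\varepsilon\bigl(\partial R+4K\rho|R|\bigr)\le\frac{4(8K+1)}\varepsilon\operatorname{cap}(R,S\setminus R).$$

This proves (B). □

PROOF OF LEMMA 11. For a cluster X of $\mathcal T$, let v(X) be the vertex reached by following heavy children. Call Z ⊆ X *peripheral in X* if |Z| ≤ |X|/2 or v(X) ∉ Z. Every peripheral set satisfies

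$$\operatorname{cap}(Z,V\setminus X)\le(1-\varepsilon)\operatorname{cap}(Z,X\setminus Z).\tag{9}$$

When |Z| ≤ |X|/2, this follows from (A). When v(X) ∉ Z, use induction on |X|, the singleton case being trivial. Let A be the light child and B the heavy child, and put Z_A = Z ∩ A and Z_B = Z ∩ B. Induction in B and condition (A) in X give

$$\operatorname{cap}(Z_B,V\setminus X)+\operatorname{cap}(Z_B,A)\le(1-\varepsilon)\operatorname{cap}(Z_B,B\setminus Z),$$

$$\operatorname{cap}(Z_A,V\setminus X)\le(1-\varepsilon)\bigl(\operatorname{cap}(Z_A,X\setminus Z)+\operatorname{cap}(Z_A,Z_B)\bigr).$$

Adding these proves (9), since cap(Z_A, Z_B) ≤ cap(Z_B, A).

Now let P = C(r, ρ) be frozen. For a cluster X of $\mathcal T$, write χ(X) = cap(X ∩ P, X∖P). We need two estimates.

*(E1) If v(X) ∈ P and |X| ≤ 4|P|, then χ(X) ≤ (ε/8)∂P.* By (9), adding X∖P to P lowers its boundary by at least εχ(X). Optimality of P gives εχ(X) ≤ 4ρ|P| < 4∂P/K.

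*(E2) If U = X ∩ P is nonempty and peripheral in X, then r ∈ U and χ(X) ≥ ∂P/(2 − ε).* By (9),

$$\operatorname{cap}(U,P\setminus U)\le\operatorname{cap}(U,V\setminus X)\le\chi(X)\le\operatorname{cap}(U,V\setminus P).$$

So (7) forces r ∈ U. Optimality of P then gives ∂P ≤ ∂U, and (9) gives ∂U ≤ (2 − ε)χ(X).

Let Y be the largest cluster of $\mathcal T$ with r ∈ Y and v(Y) ∈ P. Suppose |Y| ≥ 2|P|. A heavy child has at least half the size of its parent, so following heavy children from Y reaches a cluster X with 2|P| ≤ |X| ≤ 4|P|. Both estimates apply to X, and they contradict each other. Hence |Y| < 2|P|, and (E1) applies to Y. In particular Y ≠ V, since χ(V) = ∂P > 0.

Let X = Y ∪ B be the parent of Y. By the choice of Y, v(X) ∉ P. So B is the heavy child and v(B) ∉ P. Since r ∉ B, (E2) shows that B ∩ P is empty. Applying (E2) to X and (E1) to Y gives

$$\operatorname{cap}(Y\cap P,B)=\chi(X)-\chi(Y)\ge\Bigl(\frac1{2-\varepsilon}-\frac\varepsilon8\Bigr)\partial P\ge\Bigl(\frac12+\frac\varepsilon8\Bigr)\partial P.$$

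All these edges are directed out of P. Therefore φ(P) ≥ (ε/4)∂P. □

## 5. CONCLUSION

For any fixed λ₀ > 3, the promise of a (λ₀, 1)-HCD does not let a polynomial-time algorithm improve on the worst-case value of Φ by more than a constant factor, unless P = NP. This limits every polynomial-time implementation of the approach in [11], whichever cut routine it uses. In contrast, the promise of a binary decomposition with a fixed λ < 2 allows constant parameters to be found efficiently.

We have not determined what happens for dendrograms with 2 ≤ λ ≤ 3, or for non-binary trees with λ ≤ 3. The latter range includes the setting (3, 1) used in several experiments of [11]. We also leave open whether the bound of Proposition 4 can be attained, up to a constant factor, in polynomial time.
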